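# ARBITRARY PREFERENCES AMONG PRIOR WEIGHTS IN TWO-ARMED DIRICHLET BANDITS WITH NEARLY UNIFORM DISCOUNTING

Claude

*Autonomous unpublished manuscript*

Two independent arms have Dirichlet process priors with a common mean distribution $F$ and weights $M_1$ and $M_2$. One arm is observed at each of $n$ stages, and the observations are discounted by a nonincreasing sequence. One expects the less known arm, the one with the smaller weight, to be optimal. It is shown that the preference among weights can instead be arbitrary. For any continuous $g$ on a compact interval of positive weights, there are a four-point $F$, a horizon and a discount sequence arbitrarily close to uniform for which a positive multiple of the advantage of arm 1 is uniformly close to $g(M_1)-g(M_2)$. The better known arm can also be uniquely optimal for every continuous $F$ with finite mean, given a long horizon, a nearly uniform discount sequence and a small enough weight on the other arm. In contrast, under regular discounting an arm of small enough weight is optimal. Berry's conjecture, which concerns Bernoulli arms and exactly uniform discounting, is not settled here.

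*Key words and phrases.* Sequential decisions, two-armed bandits, Dirichlet process prior, prior weight, random horizon, Berry's conjecture.

**1. Introduction.** At each of the stages $t=1,\dots,n$ we select one of two independent arms and observe its outcome $Z_t$. The selection may depend on everything seen so far. We wish to maximize $E\sum a_tZ_t$, where the discount sequence $A_n=(a_1,\dots,a_n,0,\dots)$ satisfies $a_1\ge\cdots\ge a_n>0$. Equivalently, we maximize the undiscounted total in a trial that reaches stage $t$ with probability $a_t/a_1$. Put $\gamma_t=\sum_{s\ge t}a_s$. The sequence is *uniform* if $a_1=a_n$. It is *regular* [Berry and Fristedt (1979)] if $R_t=\gamma_{t+1}/a_t$ is nonincreasing for $t\le n$. Uniform sequences are regular.

Given $P_i$, the outcomes of arm $i$ are i.i.d. with distribution $P_i$, and $P_i$ is a Dirichlet process with parameter $\alpha_i=M_iF_i$ [Ferguson (1973)]. The distribution $F_i$ has a finite mean and is the law of a single outcome. The *weight* $M_i>0$ measures how well the arm is known. An observation $x$ changes $\alpha_i$ to $\alpha_i+\delta_x$. As in Clayton and Berry (1985), we also admit the limiting arm $0F$, which draws one value from $F$ and repeats it forever. The parameter $\delta_\lambda$ describes a known arm paying $\lambda$.

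Let $W^i$ be the largest expected payoff among strategies that begin with arm $i$, and let $W=\max(W^1,W^2)$. The *advantage* of arm 1 is $\Delta(\alpha_1,\alpha_2;A_n)=W^1-W^2$.

It is a familiar principle that, of two arms promising the same immediate outcome, one should try the arm about which there is more to learn:

$$\Delta(M_1F,M_2F;A_n)\ge0\qquad\text{when } M_1<M_2. \tag{1.1}$$

For two-point $F$ and uniform discounting, this is a conjecture of Berry (1972). Gittins and Wang (1992) proved its analogue for infinite-horizon geometric discounting. Yu (2011) proved that $W$ is nonincreasing in each weight, for all mean distributions and all discount sequences, and so confirmed a conjecture of Clayton and Berry (1985) on one-armed bandits. With the index theorem of Gittins and Jones (1974), his result gives (1.1) for every $F$ under geometric discounting.

Chattopadhyay (1994) introduced the present model and proved that break-even observations exist for every nonincreasing discount sequence. He also tabulated $\Delta$ for three undiscounted stages and two uniform distributions $F_i$. The entries fall as $M_1$ grows and rise as $M_2$ grows, which he interpreted as a preference for the less known arm. Since $\Delta$ changes sign when the arms are exchanged, such monotonicity in general would imply (1.1).

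Our main result, Theorem 2.1, is that in this model the weights by themselves imply nothing about which arm is better. Any ranking of finitely many positive weights is the optimal preference for some four-point $F$ and some discount sequence. The sequence can be chosen so that the trial runs its full length with probability arbitrarily close to 1. In particular, (1.1) can fail for every pair $0<M_1<M_2$. So no argument that covers all Dirichlet priors and all nonincreasing discount sequences, as those of Chattopadhyay and Yu do, can prove (1.1).

Section 2 gives the construction, which needs a long horizon and widely separated atoms. Section 3 shows that a reversal occurs for every continuous $F$ if one weight is small and the discount sequence is suitably chosen. It then proves (1.1) for regular discounting and small $M_1$. Finally, it shows that with $F_1\ne F_2$ the monotonicity seen in Chattopadhyay's table fails even under uniform discounting.

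**2. Preferences among prior weights.** For a Dirichlet parameter $u$, let $|u|$ be its total mass and $\mu(u)$ the mean of the next observation. Let $u_i$ be the posterior after $i$ further observations, so that $\mu(u_i)$ is a martingale. Write $\Delta_t(u,v)$ for the advantage of $u$ over $v$ under the discounts $(a_t,a_{t+1},\dots)$, and put

$$G_t(u,v)=\max(\Delta_t(u,v),0),\qquad \Gamma_t(u,v)=E\,G_t(u_1,v),\qquad d_t=a_t-a_{t+1}.$$

All of these vanish for $t>n$. Equation (2.7) of Chattopadhyay (1994), which extends a recursion of Berry (1972), reads

$$\Delta_t(u,v)=d_t\{\mu(u)-\mu(v)\}+\Gamma_{t+1}(u,v)-\Gamma_{t+1}(v,u). \tag{2.1}$$

It follows by exchanging the first two selections, and so holds also for arms of weight zero. In particular,

$$\Delta(MF,M'F;A_n)=\Gamma_2(MF,M'F)-\Gamma_2(M'F,MF). \tag{2.2}$$

PROPOSITION 2.1. (i) *We have*

$$G_t(u,v)=\max_\tau E\sum_{0\le i<\tau}\Big[d_{t+i}\{\mu(u_i)-\mu(v)\}-\Gamma_{t+i+1}(v,u_i)\Big], \tag{2.3}$$

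*where $\tau\le n-t+1$ is a stopping time for the observations on $u$. The maximum over $\tau\ge1$ is $\Delta_t(u,v)$.*

(ii) *If all outcomes are nonnegative, then*

$$a_t\mu(u)-\gamma_t\mu(v)\le G_t(u,v)\le a_t\mu(u),\qquad \Gamma_t(u,v)\le a_t\mu(u).$$

PROOF. For fixed $v$, (2.1) is the backward induction equation of the stopping problem in (2.3). This gives (i). For the upper bounds in (ii), discard the subtracted terms and use $\sum_{s\ge t}d_s=a_t$. For the lower bound, take $\tau=n-t+1$ and apply the upper bound to each $\Gamma$. □

We call the sum in (2.3) a *run* of $u$. The two parts of a summand are its *reward* and its *charge*.

We now describe the construction. Fix $I=[M_*,M^*]\subset(0,\infty)$ and a Lipschitz function $g$ on $I$. Adding a large constant to $g$ does not change its differences, and ensures that

$$g>0,\qquad (M+1)g(M)\text{ is nondecreasing},\qquad \frac{M^*}{M^*+2}\max g<\min g. \tag{2.4}$$

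Let $L=\sqrt{M^*}$. Choose a continuous nondecreasing $S$ on $[0,\infty)$, constant on $[L,\infty)$, with

$$S(0)=0,\qquad S(\sqrt M)=(M+1)g(M)\quad\text{for } M\in I.$$

For a large integer $k$, let $F$ be the following distribution.

| Value | $0$ | $h=k^{8}$ | $H=k^{10}$ | $J=k^{40}$ |
|---|---|---|---|---|
| Probability | remainder | $k^{-2}$ | $k^{-6}$ | $k^{-40}$ |

Its mean is $\mu=k^6+k^4+1$. The horizon and discounts are

$$n=k^2H,\qquad a_t=1+k^{-5}\Big\{S(L)-S\Big(\frac{t-1}{k}\Big)\Big\},\quad 1\le t\le n. \tag{2.5}$$

For large $k$ we have $1\le a_t\le2$, with $a_t=1$ for $Lk+1\le t\le n$.

The idea is as follows. The hope of seeing $J$ makes an arm of weight $M$ worth about $k\sqrt M$ observations, even against an arm paying $H$. A heavier prior takes longer to discourage. Since these observations will be made anyway, it costs almost nothing to make them early. Hence an arm that first shows $h$, and thereby gains about $h/(M+1)$ in mean, can be exploited for about $k\sqrt M$ stages. After that, the chance that the other arm pays $H$ makes delay too costly. The benefit is proportional to $S(\sqrt M)/(M+1)=g(M)$.

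For $0<\delta\le\frac12$, let $\eta$ be the largest value of

$$\big|S\big((1\pm\delta)\sqrt M\big)/(M+1)-g(M)\big|$$

over $M\in I$ and both signs. Then $\eta\to0$ as $\delta\to0$. By (2.4) we may fix $\delta$ so small that

$$\frac{M^*}{M^*+2}(\max g+\eta)<\min g-\eta. \tag{2.6}$$

Propositions 2.2–2.5 are asserted for all large $k$. Their constants and error terms depend only on $I$, $S$ and $\delta$.

A *state* is a parameter $u=MF+\sum_{i=1}^j\delta_{x_i}$ with $M\in I$ and each $x_i\in\{0,h,H,J\}$. Put

$$\rho(u)=\frac{M}{(M+j)(M+j+1)}.$$

The state is *$J$-free* if no $x_i$ equals $J$, and then $\mu(u)\le H$. It is *live* if it is $J$-free and $n\rho(u)\ge(1+\delta)H$. For large $k$, every $J$-free state with $j\le(1-\delta)k\sqrt M$ is live.

If $u$ is $J$-free and $i\le n$, then

$$E[\mu(u_i);\ u_i\text{ is not }J\text{-free}]\le2. \tag{2.7}$$

Indeed, the event has probability at most $n/J$, and $\mu(u_i)\le H+Ju_i(\{J\})/|u_i|$. The last term is a martingale with mean at most 1.

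The next proposition says that almost all of an advantage over a live arm comes from the early fall in the discounts.

PROPOSITION 2.2. *If $u$ is $J$-free, $v$ is live and $t\le k^2$, then*

$$G_t(u,v)\le(a_t-1)\mu(u)+2,\qquad \Gamma_t(u,v)\le(a_t-1)\mu(u)+4.$$

PROOF. In (2.3), the rewards of the stages before $n$ have total expectation at most $(a_t-1)\mu(u)$. The reward of stage $n$ is at most $\mu(u_{n-t})$, and it is collected only if all the charges are paid.

Let $M$ be the prior weight of $v$. The next observation on $v$ is $J$ with probability $M/(J|v|)$. If $u_i$ is $J$-free and $s\le n$, Proposition 2.1(ii) therefore gives

$$\Gamma_s(v,u_i)\ge\frac{M}{J|v|}\Big(\frac{J}{|v|+1}-2nH\Big)\ge\rho(v)-\frac{2nH}{J}.$$

A run that reaches stage $n$ without seeing $J$ thus pays at least $(n-t)\rho(v)-2n^2H/J\ge H$. This covers its last reward. By (2.7), the last reward of the other runs contributes at most 2. This proves the first bound.

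For the second, apply the first bound to $u_1$ when the observation is not $J$. The observation is $J$ with probability at most $1/J$, and then $G_t(u_1,v)\le2J$. □

PROPOSITION 2.3. *Let $M,M'\in I$, $0\le j\le\sqrt k$ and $z_j=MF+j\delta_0$. Then*

$$\Gamma_{j+2}(M'F,z_j)\ge k\{g(M')-\eta-o(1)\}.$$

PROOF. The left side is at least $k^{-2}G_{j+2}(M'F+\delta_h,z_j)$. In (2.3) take the constant time $\tau=\lfloor(1-\delta)k\sqrt{M'}\rfloor$. The expected rewards are at least

$$k^{-5}\Big\{S\Big(\frac{j+\tau+1}{k}\Big)-S\Big(\frac{j+1}{k}\Big)\Big\}\Big(\frac{h}{M'+1}-\mu\Big)\ge k^3\{g(M')-\eta-o(1)\}.$$

The running arm stays live unless it shows $J$. While it is live, Proposition 2.2 bounds each charge by $(a_1-1)\mu+4=O(k)$. It shows $J$ with probability $O(k/J)$, and no charge exceeds $2\mu$. The expected charges therefore total $O(k^2)$. □

The next proposition shows that a run cannot profitably last much longer than $k\sqrt M$ stages.

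PROPOSITION 2.4. *There is $\kappa>0$ with the following property. Let $M,M'\in I$ and $\ell=\lceil(1+\delta)k\sqrt M\rceil$. If $u$ is obtained from $MF$ by $\ell$ observations, each equal to $0$ or $h$, then $\Gamma_{\ell+2}(M'F,u)\ge\kappa k^4$.*

The proof is given in the Appendix.

PROPOSITION 2.5. *For $M,M'\in I$,*

$$\Gamma_2(MF,M'F)\le k\{g(M)+\eta+o(1)\}.$$

PROOF. Let $u=MF$ and $v=M'F$, and take $\ell$ as in Proposition 2.4. Cutting the run at $\ell$ observations gives

$$\Gamma_2(u,v)\le\max_{1\le\tau\le\ell}E\sum_{1\le j<\tau}\Big[d_{j+1}\{\mu(u_j)-\mu\}-\Gamma_{j+2}(v,u_j)\Big]+E\,G_{\ell+1}(u_\ell,v). \tag{2.8}$$

We first show that the last term is $O(1)$. Note that $v$ is live. There are three cases.

- If all $\ell$ observations are $0$ or $h$, then $\mu(u_\ell)\le h$. By (2.1) and Propositions 2.2 and 2.4, $\Delta_{\ell+1}(u_\ell,v)\le O(k^3)-\kappa k^4<0$.
- The observations include $H$ but not $J$ with probability $O(k^{-5})$. In that case $G_{\ell+1}(u_\ell,v)=O(k^5)$ by Proposition 2.2.
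- Observations that include $J$ contribute at most 4, by (2.7) and Proposition 2.1(ii).

Now fix $\tau$ in (2.8). Let $r$ be its value on the sequence of zeros, and let $\nu$ be the index of the first nonzero observation. Rewards with $j<\nu$ are nonpositive. If $\nu>r$, then $\tau=r$ and there are no other rewards. By the martingale property, the expected rewards are at most

$$\Big(\sum_{t\le\ell}d_t\Big)\sum_{j=0}^{r-1}E[\mu(u_{j+1});\ \nu=j+1].$$

The first factor is $k^{-5}S(\ell/k)$. With $z_j=MF+j\delta_0$,

$$E[\mu(u_{j+1});\ \nu=j+1]\le\frac{M}{M+j}\int_{x>0}\frac{M\mu+x}{M+j+1}\,dF(x)=\rho(z_j)\,\mu\,\{1+O(k^{-2})\}.$$

So the expected rewards are at most

$$k\{g(M)+\eta+o(1)\}\sum_{j=0}^{r-1}(M+1)\rho(z_j). \tag{2.9}$$

In the sum, the term $j=0$ equals 1, and the terms with $j>\sqrt k$ total $O(k^{-1/2})$.

Consider a remaining index, so that $1\le j<r$ and $j\le\sqrt k$. Its term in the sum is at most $M/(M+2)$. With probability $1-o(1)$ the first $j$ observations are zero. Then $\tau>j$, and the run pays the charge

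$$\Gamma_{j+2}(v,z_j)\ge k\{g(M')-\eta-o(1)\},$$

by Proposition 2.3. By (2.6), the expected charge exceeds the contribution of this index to (2.9). The proposition follows. □

We can now prove the main result.

THEOREM 2.1. *Let $g$ be continuous on a compact interval $I\subset(0,\infty)$, and let $\varepsilon>0$. There are a distribution $F$ on four points of $[0,1]$, a horizon $n$, a nonincreasing discount sequence with $1=a_n\le a_1\le1+\varepsilon$, and a constant $\sigma>0$ such that*

$$\big|\sigma^{-1}\Delta(M_1F,M_2F;A_n)-\{g(M_1)-g(M_2)\}\big|<\varepsilon\qquad\text{for all } M_1,M_2\in I.$$

PROOF. By uniform approximation we may take $g$ Lipschitz, and then we may assume (2.4). Proposition 2.3 with $j=0$ and Proposition 2.5 give

$$|k^{-1}\Gamma_2(MF,M'F)-g(M)|\le\eta+o(1)$$

uniformly on $I\times I$. Choose $\delta$ so that also $2\eta<\varepsilon$, let $k$ be large, and apply (2.2). Dividing all outcomes by $J$ places them in $[0,1]$ and gives $\sigma=k/J$. □

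COROLLARY 2.1. *Let $M_1,\dots,M_r$ be distinct positive numbers, listed in any order, and let $\varepsilon>0$. There are a four-point $F$ and a nonincreasing $A_n$ with $a_1\le(1+\varepsilon)a_n$ such that, whenever $i<j$, the arm $M_iF$ is uniquely optimal against the arm $M_jF$.*

PROOF. Take $g$ continuous with $g(M_i)=-i$, and apply the theorem with $\min(\varepsilon,1)$. □

The atoms are not essential. Spread each atom over an interval of length $b$, with the intervals disjoint. The law of the interval containing the next outcome depends on the past only through the intervals already observed. So each $W^i$ changes by at most $b\gamma_1$, and both results also hold for some $F$ with a smooth density.

**3. Small weights and regular discounting.** We now let $F$ be prescribed, and we work with an arm of weight near zero. Throughout, $X$ has distribution $F$ and $\mu=EX$.

PROPOSITION 3.1. *If $Y$ is an observation from $\alpha_2$, then*

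$$|\Delta(mF,\alpha_2;A_n)-\Delta(0F,\alpha_2;A_n)|\le4a_1mn^2(E|X|+E|Y|).$$

PROOF. Generate the outcomes of $mF$ by the urn scheme of Blackwell and MacQueen (1973). Outcome $j+1$ is a new draw from $F$ with probability $m/(m+j)$, and otherwise copies a uniformly chosen earlier outcome. Let $0F$ repeat the first outcome.

The event that there is a second new draw among the first $n$ outcomes has probability at most $mn$. It is independent of the values drawn. Off this event, any strategy earns the same in both problems. Given the event, the expected payoffs differ by at most $2a_1n(E|X|+E|Y|)$. Apply this to $W^1$ and $W^2$. □

For a Dirichlet parameter $w$, let $\theta$ be the mean of the random distribution, and put $\psi_w(\lambda)=E(\theta-\lambda)^+$. Then $\psi_w(\lambda)>0$ whenever $w$ gives mass to $(\lambda,\infty)$. Indeed, the random probability of $(\lambda,\infty)$ then has 1 in its support, and it is independent of the conditional distributions on the two sides of $\lambda$.

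THEOREM 3.1. *Suppose $F$ has a finite mean and no atom at the right end of its support, and let $M>0$. Let $A_n=(1+\varepsilon,1+\varepsilon,1,\dots,1,0,\dots)$. For every sufficiently small $\varepsilon>0$,*

$$\limsup_{n\to\infty}\Delta(0F,MF;A_n)<0.$$

*Hence for each large $n$ there is $m_0>0$ such that $MF$ is uniquely optimal against $mF$ for all $m<m_0$.*

PROOF. Consider first an arm $w$ against the known arm $\delta_\lambda$, with $N$ undiscounted stages. Let $V_N=W-N\lambda$. The positive part of the advantage of $w$ is $V_N-V_{N-1}$.

Append to an optimal strategy for $N-1$ stages a last stage that selects the larger posterior mean. By Jensen's inequality, its expected gain over $\lambda$ is at least that of any earlier stage. So $V_N\ge NV_{N-1}/(N-1)$, which gives $V_N-V_{N-1}\ge V_N/N$. Sampling $w$ for $\lfloor\sqrt N\rfloor$ stages and then committing to one arm shows that $\liminf V_N/N\ge\psi_w(\lambda)$.

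Thus, as $n\to\infty$,

$$\liminf G_3(w,\delta_\lambda)\ge\psi_w(\lambda),\qquad G_3(\delta_\lambda,w)=0\ \text{ eventually, if }\psi_w(\lambda)>0. \tag{3.1}$$

Let $v=MF$. By the assumption on $F$, the positivity condition holds for $F$-almost every $\lambda$, for $v$ and all its posteriors. Also, (2.3) gives $G_t(\delta_\lambda,w)\le a_t\{\lambda-\mu(w)\}^+$, which supplies the domination needed below.

By (2.1),

$$\Gamma_2(v,0F)\ge\frac{\varepsilon E(X-\mu)^+}{M+1}-E\int G_3(\delta_\lambda,v_1)\,dF(\lambda),$$

and the last term tends to zero. On the other hand,

$$\Gamma_2(0F,v)=\int\big[\varepsilon(\lambda-\mu)+G_3(\delta_\lambda,v)-E\,G_3(v_1,\delta_\lambda)\big]^+dF(\lambda).$$

Since $E\psi_{v_1}=\psi_v$, Fatou's lemma, (3.1) and (2.2) give

$$\limsup_{n\to\infty}\frac{\Delta(0F,MF;A_n)}{\varepsilon}\le E\Big[X-\mu-\frac{\psi_v(X)}{\varepsilon}\Big]^+-\frac{E(X-\mu)^+}{M+1}.$$

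As $\varepsilon\to0$, the first term tends to zero because $\psi_v(X)>0$ almost surely. The subtracted term is a positive constant. The last assertion follows from Proposition 3.1. □

The theorem applies to uniform, normal and exponential $F$. The next result shows that this reversal is caused by the perturbation $\varepsilon$.

THEOREM 3.2. *Let $A_n$ be regular with $n\ge2$, let $F$ be nondegenerate with finite mean, and let $M>0$. Then*

$$\Delta(mF,MF;A_n)>0\qquad\text{for } 0\le m\le\frac{M}{16n^3(M+n)}.$$

PROOF. By (2.2), the advantage does not depend on $a_1$. We use regularity only in the form $R_t\le R_2$ for $t\ge2$. So we may take $a_1=a_2=1$, and also $\mu=0$. Write $R=R_2$ and $v=MF$. Let $\lambda_0\ge0$ solve $\lambda_0=R\,E(X-\lambda_0)^+$, and put $\psi=E(X-\lambda_0)^+$. Then $\psi>0$, since $F$ is nondegenerate.

Consider $v$ against a known arm $\delta_\lambda$ at stages $2,\dots,n$. Call the expected payoff minus $\gamma_2\lambda$ the *gain*. By Jensen's inequality, $\psi_v(\lambda_0)\le\psi$. So at $\lambda=\lambda_0$, a strategy that first selects $v$ at stage $t$ gains at most

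$$-a_t\lambda_0+\gamma_{t+1}\psi=a_t\psi(R_t-R)\le0. \tag{3.2}$$

Let $\tau\ge1$ attain the maximum for $\Delta_1(v,0F)$ in Proposition 2.1(i). Put $q_i=\Pr(\tau>i)$ and $T=\sum_{i\ge0}q_ia_{i+2}$. Then

$$\Delta_1(v,0F)=\sum_{i=1}^{n-1}d_{i+1}E[\mu(v_i);\ \tau>i]-\int K(\lambda)\,dF(\lambda), \tag{3.3}$$

where $K(\lambda)=E\sum_{i<\tau}G_{i+2}(\delta_\lambda,v_i)\ge0$.

Each term of $K(\lambda)$ is the loss from one forced selection of $v$. By telescoping, $K(\lambda)$ is the optimal gain minus the gain of the strategy that selects $v$ for $\tau$ stages and then continues optimally. The optimal gain is nonnegative. The forced strategy has expected discounted time at least $T$ on $v$, and by (3.2) it would gain at most zero against $\lambda_0$. So for $\lambda\ge\lambda_0$ its gain is at most $-T(\lambda-\lambda_0)$. Hence $\int K\,dF\ge T\psi$.

Since $\lambda_0\ge0$, convexity gives $E\{\mu(v_i)-\lambda_0\}^+\le\psi i/(M+i)$. Therefore

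$$E[\mu(v_i);\ \tau>i]\le\frac{\psi i}{M+i}+q_iR\psi.$$

Substituting in (3.3), and using $\sum_{i\ge1}d_{i+1}=1$ and $q_0=1$, we obtain

$$\Delta_1(v,0F)\le\psi\Big\{\frac{n-1}{M+n-1}-1+\sum_{i=1}^{n-1}q_i(Rd_{i+1}-a_{i+2})\Big\}.$$

The partial sums $\sum_{i=1}^s(Rd_{i+1}-a_{i+2})=\gamma_{s+3}-Ra_{s+2}$ are nonpositive, and $q_i$ is nonincreasing. By summation by parts, the last sum is nonpositive. Thus

$$\Delta(0F,MF;A_n)\ge\frac{\psi M}{M+n-1}.$$

Finally, $E|X|=2EX^+\le2(\psi+\lambda_0)\le2n\psi$. By Proposition 3.1, replacing $0F$ by $mF$ changes the advantage by at most $16mn^3\psi\le\psi M/(M+n)$. □

Regularity does not restore monotonicity in the weight when the mean distributions differ.

THEOREM 3.3. *Let $A_n$ be regular with $n\ge3$ and $R_2<R_1$, as holds for uniform discounting. Let $F$ be nondegenerate with bounded support, and let $m>0$. There are $M>m$ and a parameter $\alpha_2$ with three atoms such that*

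$$\Delta(mF,\alpha_2;A_n)<0<\Delta(MF,\alpha_2;A_n).$$

PROOF. We may assume that $F$ has mean zero and support in $[-1,1]$. Let $V(w)$ be the value of $wF$ against $\delta_0$ at stages $2,\dots,n$. Then $V(m)\ge a_3EX^+/(m+1)>0$, while $V(w)\le\gamma_2n/(w+n)$. Choose $M>m$ and $\xi$ with $V(M)<\xi<V(m)$.

Let $B=3n/(R_1-R_2)$ and $B'=(1+R_1)B+\xi/a_1$. Both exceed 1. Let arm 2 have weight zero and equally likely values $-B'$, $0$ and $B$. Against $wF$, beginning with arm 2 yields

$$W^2=\tfrac13\{a_1(B-B')+\gamma_2B+V(w)\}=\tfrac13\{V(w)-\xi\}.$$

Always selecting arm 1 yields zero. Suppose instead that arm 2 is first tried at stage $t\ge2$. Given the past, this changes the expected payoff by at most

$$\tfrac13a_t(B-B')+\tfrac13\gamma_{t+1}B+\gamma_t\le a_t\{\tfrac13B(R_t-R_1)+n\}\le0.$$

So $W^1=0$, and the advantage of $wF$ is $\{\xi-V(w)\}/3$. This has the required signs at $m$ and $M$. By Proposition 3.1, the signs persist when arm 2 is given a small positive weight. □

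EXAMPLE 3.1. Take $A_3=(1,1,1,0,\dots)$, as in Chattopadhyay's table, and let $F_1$ be uniform on $[-1,1]$. Let arm 2 have weight zero and equally likely values $-27.125$, $0$ and $9$. Here $V(w)=1/\{4(w+1)\}$ and $\xi=\frac18$, so

$$\Delta(M_1F_1,\alpha_2;A_3)=\frac{M_1-1}{24(M_1+1)}.$$

The advantage of arm 1 increases strictly with its weight, and arm 1 is optimal exactly when $M_1\ge1$.

We close with the limits of these results. The discount sequences constructed for Theorems 2.1 and 3.1 are close to uniform, but they are not regular. The constant $\sigma$ in Theorem 2.1 is very small, so that theorem concerns which selection is optimal and does not imply a large loss from the other selection. We have not decided whether (1.1) holds for all weights under regular discounting. A positive answer would include Berry's conjecture.

## APPENDIX

**Proof of Proposition 2.4.** We use the following bound of Marchal and Arbel (2017). If $U$ has a beta distribution whose parameters sum to $s$, then

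$$\Pr(|U-EU|\ge x)\le2e^{-2(s+1)x^2}. \tag{A.1}$$

Let $t=\ell+2$, $t^*=t+\lceil Lk\rceil$ and $v=M'F+\delta_H$. Let $v^*$ be the posterior of $v$ after $\lceil Lk\rceil$ further observations. Since $\Gamma_t(M'F,u)\ge k^{-6}G_t(v,u)$, it suffices to show that $G_t(v,u)\ge\kappa H$.

We have $\mu(u)\le h$. By Proposition 2.1(ii), each summand of a run of $v$ against $u$ is at least $-2h$. Iterating (2.1) gives

$$G_t(v,u)\ge E\,G_{t^*}(v^*,u)-O(kh), \tag{A.2}$$

and $kh=o(H)$.

Fix $v^*$ and consider the problem from stage $t^*$ on, where all discounts equal 1. Let $P$ and $Q$ be the random distributions with parameters $u$ and $v^*$, and let $\theta_P$ and $\theta_Q$ be their means. Take any strategy that begins with $u$, and let $N$ be its number of selections of $u$, so that $1\le N\le n$. Its expected payoff exceeds that of always selecting $v^*$ by $E[N(\theta_P-\theta_Q)]$.

The atom $J$ contributes $J\,E[NP(\{J\})]$ to $E[N\theta_P]$. This is $J$ times the expected number of observations of $J$ on $u$. Each selection of $u$ produces the first such observation with conditional probability at most $M/(J|u|)$. Given that it does, the expected number of later ones is at most $n(1+M/J)/(|u|+1)$. Since $n\rho(u)\le H/(1+\delta)^2$ and $(1+\delta)^{-2}<1-\delta$, for large $k$ we get

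$$J\,E[NP(\{J\})]\le\{1+n\rho(u)(1+M/J)\}\,EN\le(1-\delta)H\,EN.$$

Put

$$D=HQ(\{H\})-HP(\{H\})-h-(1-\delta)H.$$

The excess above is then at most $-E[ND]$. Since the strategy was arbitrary,

$$G_{t^*}(v^*,u)\ge E\max(D,0)-nE\max(-D,0). \tag{A.3}$$

For large $k$ we always have $D\ge-2H$. Moreover, $D\ge\delta H/2$ when

$$Q(\{H\})\ge1-\delta/4\qquad\text{and}\qquad P(\{H\})\le\delta/8. \tag{A.4}$$

Call $v^*$ *good* if $v^*(\{H\})/|v^*|\ge1-\delta/8$. The variable $P(\{H\})$ has mean at most $k^{-6}$, and both $|u|$ and $|v^*|$ are at least $k\sqrt{M_*}$. So for good $v^*$, (A.1) shows that (A.4) fails with probability exponentially small in $k$. Since $n=k^{12}$, (A.3) gives

$$G_{t^*}(v^*,u)\ge\delta H/3\qquad\text{for good } v^*. \tag{A.5}$$

It remains to bound the probability that $v^*$ is good. Under $v$, the variable $Q(\{H\})$ is beta with parameters $1+M'k^{-6}$ and $M'(1-k^{-6})$. It is stochastically larger than a beta variable with parameters $1$ and $M'$. Hence it exceeds $1-\delta/16$ with probability at least $(\delta/16)^{M^*}$. By (A.1), applied given $v^*$, it lies within $\delta/16$ of $v^*(\{H\})/|v^*|$ with probability $1-o(1)$.

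Thus $v^*$ is good with probability at least $(\delta/16)^{M^*}-o(1)$. Together with (A.2) and (A.5), this proves the proposition with $\kappa=(\delta/4)(\delta/16)^{M^*}$. □
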